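# On the Necessity of Unions of Balls for Polynomial Adaptivity Gains in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiti, Xu and Jamieson showed that adaptive sampling can beat every non-adaptive design by a polynomial factor for $\varepsilon$-best arm identification in linear bandits. Their action set is a union of mutually orthogonal Euclidean balls. We ask whether a polynomial gain is possible without this geometry, and we show that it is not.

Suppose that some algorithm gains a factor $d^\gamma$ on a compact set $\mathcal X\subset\mathbb R^d$. We prove that a linear image of $\mathcal X$ has approximately the same convex hull as a union of $k=d^{\Omega(1)}$ orthogonal balls of dimension $k$. The distortion is $k^\alpha$, for any prescribed $\alpha>0$. For any fixed number of balls of polynomial dimension, the distortion can be made arbitrarily close to one. For algorithms with $b$ batches, we obtain explicit sizes and distortion $O(b\log d)$. As an application, Gaussian random action sets of any cardinality admit no polynomial gain, with high probability.

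## 1 Introduction

A fixed design can be planned in advance and run in parallel. An experimenter should give up these conveniences only when adaptivity saves many samples, so it is useful to know what such problems look like.

We study this for $\varepsilon$-best arm identification. A compact set $\mathcal X$ spans $\mathbb R^d$, where $d\ge2$, and $\theta\in\mathbb R^d$ is unknown. Pulling $x_t\in\mathcal X$ returns $\langle x_t,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. The learner must output an arm $\hat x$ whose value is within $\varepsilon$ of $\operatorname{opt}(\theta):=\max_{x\in\mathcal X}\langle x,\theta\rangle$.

At constant confidence, Maiti et al. (2026) showed that the best fixed design takes $\Theta(w(\mathcal X)^2/\varepsilon^2)$ samples, where $w$ is a Gaussian width. They also found a set on which adaptivity does polynomially better: a union of $k$ orthogonal $k$-dimensional unit balls. There a learner can cheaply estimate the value of each ball and then search only the best one, which saves a factor of order $k/\log k$. This looks like one construction among many, and it leads to the following question.

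> *Can adaptivity gain a polynomial factor on an action set unrelated to the union of balls, or is that construction present in every example?*

### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\theta\|:=\max_{x\in\mathcal X}|\langle x,\theta\rangle|$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm nuc}$. The letters $g,g_j$ denote independent standard Gaussian vectors. For a subspace $E$ with orthogonal projection $P_E$, let $\ell(E):=\mathbb E\|P_Eg\|$. We put $L:=\log_2(4d)$, and $c,C$ are positive absolute constants that may change between uses.

The width is $w(\mathcal X):=\inf_A\mathbb E\operatorname{opt}(A^{-1/2}g)$, over invertible design matrices $A\in\operatorname{conv}\{xx^\top:x\in\mathcal X\}$. We say that $\mathcal X$ **admits gain $G$** if, for some $\varepsilon\in(0,1]$, an algorithm takes at most $w(\mathcal X)^2/(G\varepsilon^2)$ samples and succeeds with probability at least $19/20$ for every $\theta$.

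Let $\mathcal U_{k,m}\subset(\mathbb R^m)^k$ be the union of the unit balls of the $k$ factors. We say that $\mathcal X$ **projects onto $\mathcal U_{k,m}$ with distortion $D$** if a linear map $U:(\mathbb R^m)^k\to\mathbb R^d$ satisfies
$$\max_j|u_j|\le\operatorname{opt}(Uu)\le D\max_j|u_j|\qquad\text{for all }u=(u_1,\dots,u_k).\tag{1}$$
Equivalently, $\operatorname{conv}\mathcal U_{k,m}\subseteq\operatorname{conv}(U^\top\mathcal X)\subseteq D\operatorname{conv}\mathcal U_{k,m}$. The set $U^\top\mathcal X$ is the action set seen when $\theta$ is restricted to the range of $U$.

### 1.2 Our Contributions and Techniques

Our main result is that every set with a polynomial gain projects onto $\mathcal U_{k,k}$, with $k$ polynomial in $d$ and distortion an arbitrarily small power of $k$ (Theorem 4). The set need not be convex or symmetric, and the algorithm is unrestricted. Read in the other direction, this is an adaptive lower bound: on every set without such a linear image, fixed designs are optimal up to a factor $d^{o(1)}$.

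The proof starts from a dichotomy. If many orthogonal low-dimensional subspaces have nearly full Gaussian width, their random sections are the desired balls. Otherwise there is a large *thin* subspace, all of whose low-dimensional subspaces have small width. An algorithm with few batches cannot gain on a thin subspace (Theorem 3). That argument does not reach fully adaptive algorithms, which can change direction after every sample.

Most of the work therefore goes into finding the balls inside a thin subspace. Runs of the algorithm on a Gaussian reward vector yield a short list of linear tests that separates a much larger set of points. Such a list forces the set to contain discrete cubes. Using a penalized Gibbs measure, we select many cubes whose sum is hardly longer than a single summand. The linear parts of these cubes become the balls.

### 1.3 Related Works

The closest work is Maiti et al. (2026), which builds on the Gaussian-width designs of Katz-Samuels et al. (2020). Their bounds imply one necessary condition for gain $G$, namely $\log|\mathcal X|\ge cG$. They ask for a property that decides whether a polynomial gain occurs. Our question is the different one of whether their example can be avoided. Meisami (2026) studies their value-estimation step and shows that its cost depends on the geometry. In information-based complexity, Heinrich (2023) obtained gains from adaptivity on mixed-norm spaces, and Krieg et al. (2024) bounded the size of such gains. None of these works recovers the example from the existence of a gain.

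In spirit, our theorem follows Maurey and Pisier (1976), who find $\ell_\infty^k$ in spaces without finite cotype, and Andoni et al. (2015), who derive embeddings from sketching algorithms. We borrow the following ideas:

- Milman's proof of Dvoretzky's theorem, first-order conditions for extremal positions, and Pisier's $K$-convexity bound (see Artstein-Avidan et al., 2015).
- The separating trees of Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006).
- The blocking argument of James (1964).
- Random linear tilts, as in Eldan (2020), and Gaussian integration by parts, as used for spin glasses.

## 2 Results on the Structure of Polynomial Gains

Section 2.1 reduces (1) to estimates on Gaussian vectors, and Section 2.2 proves the dichotomy. Sections 2.3 and 2.4 treat batched and fully adaptive algorithms. The standard facts (F1)–(F5) are stated in Appendix A.

### 2.1 From Gaussian Blocks to a Union of Balls

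**Lemma 1.** *For each $\eta\in(0,1/2]$ there is $c_\eta>0$ with the following property. Let $B_1,\dots,B_k$ be linear maps from Euclidean spaces to $\mathbb R^d$ such that*
$$\mathbb E\|B_jg\|\ge a>0,\qquad \mathbb E\Big\|\sum_jB_jg_j\Big\|\le Da,\qquad \|B_ju\|\le\rho|u|\ \text{ for all }u.$$
*If $k\sqrt m\,\rho\le c_\eta a$, then $\mathcal X$ projects onto $\mathcal U_{k,m}$ with distortion $\frac{1+\eta}{1-\eta}D$.*

*Proof.* Let $Y_j$ be independent standard Gaussian matrices with $m$ columns, and put $Uu=\sum_jB_jY_ju_j$. By (F1), the norm $f(u):=\mathbb E\|Uu\|$ lies between $a\max_j|u_j|$ and $Da\max_j|u_j|$.

Suppose $f(u)=1$. Then $\operatorname{opt}(Uu)$ is $s$-Lipschitz in the Gaussian entries, where $s=\sqrt k\rho/a\le c_\eta/\sqrt{km}$. Also, $\|Uu\|$ is the larger of $\operatorname{opt}(\pm Uu)$, two identically distributed variables of variance at most $s^2$. Hence $1-s\le\mathbb E\operatorname{opt}(Uu)\le1$.

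The unit sphere of $f$ has an $\eta/8$-net of size at most $(24/\eta)^{km}$. For small $c_\eta$, (F1) and a union bound give a $U$ with $|\operatorname{opt}(Uu)-1|\le\eta/4$ on the net. By sublinearity, the maximum $M$ of $\operatorname{opt}(Uu)$ on the sphere satisfies $M\le1+\eta/4+M\eta/8$, so $M\le1+\eta$. The minimum is at least $1-\eta/4-M\eta/8\ge1-\eta$. Rescaling $U$ gives (1). ∎

### 2.2 A Dichotomy for the Action Set

Let $\mathcal X$ admit gain $G$. The learning problem, the width and property (1) are invariant under invertible linear maps.

The function $A\mapsto\mathbb E\|A^{-1/2}g\|$ blows up near singular matrices. It therefore attains a minimum $\bar w\ge w(\mathcal X)$ over the design matrices. Choose coordinates in which the minimizer is $I$.

Put $M=\mathbb E[\nabla\|g\|\,g^\top]$. This is the Hessian at $0$ of the convex function $\theta\mapsto\mathbb E\|\theta+g\|$, so $M\succeq0$. Also $\operatorname{tr}M=\bar w$. Differentiating the objective along $(1-t)I+txx^\top$ at $t=0$ gives $x^\top Mx\le\bar w$ for every $x\in\mathcal X$.

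The eigenvalues of $M$ below $\bar w/(2d)$ sum to at most $\bar w/2$. Hence some dyadic interval $[\lambda,2\lambda]$ contains $n$ eigenvalues with $n\lambda\ge\bar w/(4L)$. Let $F_0$ be the span of their eigenvectors. Then $|P_{F_0}x|^2\le\bar w/\lambda\le4Ln$ on $\mathcal X$. For every subspace $F\subseteq F_0$,
$$\bar w\ge\ell(F)\ge\mathbb E\langle\nabla\|g\|,P_Fg\rangle=\operatorname{tr}(P_FM)\ge\lambda\dim F.$$
Now divide $\mathcal X$ by $\sqrt{4Ln}$ and put $\ell_0=\bar w/\sqrt{4Ln}$. We obtain
$$\|\theta\|\le|\theta|\ \text{ on }F_0,\qquad \frac{\ell_0}{8L}\le\ell(F)\le\ell_0\ \text{ if }\dim F\ge\frac n2,\qquad w(\mathcal X)^2\le4Ln\ell_0^2.\tag{2}$$
Every algorithm needs $cd/\varepsilon^2$ samples (Maiti et al., 2026, Theorem 2). Thus $w(\mathcal X)^2\ge cGd$, and
$$\ell_0^2\ge cG/L.\tag{3}$$

Call a subspace $F$ **$(q,a)$-thin** if $\ell(E)\le a$ for all subspaces $E\subseteq F$ of dimension at most $q$.

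**Lemma 2.** *Let $\kappa\ge1$ be an integer with $\kappa^{3/2}\le c_{1/2}\,a$. Either $\mathcal X$ projects onto $\mathcal U_{\kappa,\kappa}$ with distortion $3\ell_0/a$, or $F_0$ has an $(n/(2\kappa),a)$-thin subspace $F$ of dimension at least $n/2$.*

*Proof.* Greedily choose mutually orthogonal subspaces $E_j\subseteq F_0$ with $\dim E_j\le n/(2\kappa)$ and $\ell(E_j)>a$. If we find $\kappa$ of them, apply Lemma 1 to their inclusions, with $\rho=1$, $D=\ell_0/a$ and $\eta=1/2$. Otherwise, let $F$ be the orthogonal complement in $F_0$ of those found. ∎

### 2.3 Algorithms with Few Batches

We first record what any algorithm does on a Gaussian reward vector. Fix $F\subseteq F_0$ with $\dim F\ge n/2$, and assume $\ell:=\ell(F)\ge10$. We work inside $F$, identify arms with their projections onto $F$, and put $K=\operatorname{conv}(\pm P_F\mathcal X)$. By (2), $K$ lies in the unit ball.

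Run the algorithm on $\theta=\tau\vartheta$, where $\vartheta\in F$ and $\tau=4\varepsilon/\ell$. Success means $\langle\hat x,\vartheta\rangle\ge\operatorname{opt}(\vartheta)-\ell/4$. Let $T$ be the sample budget, and put $x_t=0$ after the algorithm stops. Let $\mathcal F_t$ be generated by the random seed and the first $t$ rewards.

Under the law $\mathbb P_0$ in which $\vartheta\sim\mathcal N(0,I)$, the posterior at time $t$ is $\mathcal N(\mu_t,I-\Gamma_t)$, where
$$\Gamma_t=I-\Big(I+\tau^2\sum_{s\le t}x_sx_s^\top\Big)^{-1}.$$
The matrices $\Gamma_t$ are predictable and nondecreasing. By (2),
$$0\preceq\Gamma_T\preceq I,\qquad\operatorname{tr}\Gamma_T\le\tau^2T\le Q:=2^{12}L^3n/G,\qquad\mathbb E_0|\mu_T|^2=\mathbb E_0\operatorname{tr}\Gamma_T\le Q.\tag{4}$$
As in Lemma 1, $\mathbb E_0\operatorname{opt}(\vartheta)\ge\ell-1$. For each $\vartheta$, failure has probability at most $1/20$ and costs at most $2\|\vartheta\|$. Therefore
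$$\mathbb E_0\langle\hat x,\mu_T\rangle=\mathbb E_0\langle\hat x,\vartheta\rangle\ge\ell-1-\ell/4-\ell/10\ge\ell/2.\tag{5}$$
For $q>0$, any matrix with $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le Q$ has at most $q$ eigenvalues above $Q/q$. Hence
$$\Gamma\preceq P+(Q/q)I\quad\text{for an orthogonal projection }P\text{ of rank at most }q.\tag{6}$$

Now suppose the algorithm uses $b$ batches, choosing the arms of each batch before seeing any of their rewards. Take
$$\kappa=\big\lfloor c\,(G/(b^2L^3))^{1/3}\big\rfloor,\qquad a=\ell_0/(64bL),\qquad q=n/(2\kappa),$$
and assume $\kappa\ge1$. For small $c$, (2) and (3) give $\ell\ge10$ and the hypothesis of Lemma 2. We also have $a\le\ell/(8b)$ and $Q/q\le1/(64b^2)$.

Suppose $F$ is $(q,a)$-thin. Given the past, the increment of $\mu_t$ over a batch is a centered Gaussian vector whose covariance satisfies (6). Its expected norm is at most $a+\ell\sqrt{Q/q}\le\ell/(4b)$. Thus $\mathbb E_0\|\mu_T\|\le\ell/4$, contradicting (5). The first alternative of Lemma 2 must hold, which proves the following.

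**Theorem 3.** *Suppose an algorithm with $b$ batches has gain $G$ on $\mathcal X$, and $k=\lfloor c\,(G/(b^2L^3))^{1/3}\rfloor\ge1$. Then $\mathcal X$ projects onto $\mathcal U_{k,k}$ with distortion $192\,bL$.*

### 2.4 Fully Adaptive Algorithms

Theorem 3 says nothing once $b$ exceeds $\sqrt G$. Our main theorem removes this restriction.

**Theorem 4.** *For all $\gamma,\alpha\in(0,1)$ there are $c_0>0$ and $d_0$ such that the following holds for $d\ge d_0$. If $\mathcal X\subset\mathbb R^d$ admits gain $d^\gamma$, then $\mathcal X$ projects onto $\mathcal U_{k,k}$ with distortion $k^\alpha$ for some $k\ge d^{c_0}$.*

Two consequences are proved in Appendix B.

**Corollary 5.** *For all $\gamma,\eta\in(0,1)$ and $k_0\ge2$ there is $c_1>0$ such that, for large $d$, every $\mathcal X\subset\mathbb R^d$ admitting gain $d^\gamma$ projects onto $\mathcal U_{k_0,m}$ with distortion $1+\eta$ for some $m\ge d^{c_1}$.*

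**Corollary 6.** *Fix $\gamma\in(0,1)$, and let $\mathcal X$ consist of $N\ge d$ independent standard Gaussian vectors. The probability that $\mathcal X$ admits gain $d^\gamma$ tends to $0$ as $d\to\infty$, uniformly in $N$.*

To begin the proof of Theorem 4, let $d$ be large and set
$$G=d^\gamma,\qquad\kappa=\lfloor G^{1/4}\rfloor,\qquad m=\lfloor G^{\alpha/20}\rfloor,\qquad a=\frac{\ell_0}{8Lm^2},\qquad q=\frac n{2\kappa}.$$
By (3), Lemma 2 applies. Its first alternative gives distortion $24Lm^2\le\kappa^\alpha$, and we are done. Otherwise we obtain a subspace $F$ for which, in the notation of Section 2.3,
$$F\text{ is }(q,\ell/m^2)\text{-thin},\qquad q\ge m^{10}Q,\qquad\ell^2\ge m^{10}.\tag{7}$$
The next section treats this case.

## 3 Finding the Balls inside a Thin Subspace

We assume (7) and work in $F$. We will choose a parameter $\omega=C/\alpha$ with $C$ sufficiently large, and $d$ is large in terms of $\gamma$ and $\alpha$.

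### 3.1 Choosing a Scale

Let $\mathcal M_s$ be a maximal subset of $K$ that contains $0$ and has pairwise distances greater than $s$. Define
$$[\theta]_s=\max_{x\in\mathcal M_s}|\langle x,\theta\rangle|,\qquad\Psi(s)=\sup_{s'\ge s}s'\sqrt{\log|\mathcal M_{s'}|}.$$
Since $\mathcal M_s$ is an $s$-net of $K$, we have $\|\theta\|\le[\theta]_s+s|\theta|$.

Link each point of $\mathcal M_s$ to a nearest point of $\mathcal M_{2s}$, and continue until the net is $\{0\}$. The expected maximum of $|\langle\cdot,g\rangle|$ over one level of links is at most $4\Psi(s)$. Therefore $\mathbb E[g]_s\le4L\Psi(s)$ for $s\ge d^{-1/2}$.

Put $r_0=\ell/(4\sqrt Q)\ge d^{-1/2}$. By (4), (5) and Jensen's inequality, $\ell/2\le\mathbb E[g]_{r_0}+\ell/4$. Hence $\Psi(r_0)\ge\ell/(16L)$.

Let $i_*=\lceil50/(\alpha\gamma)\rceil$, $r_i=r_0m^{i/4}$ and $\Lambda_i=m^{\omega^{i-i_*}/8}$. Then $\Psi(r_0)>\ell/\Lambda_0$, while $\Psi(r_{i_*})=0$ because $r_{i_*}\ge1$. So some $i<i_*$ has $\Psi(r_i)>\ell/\Lambda_i$ and $\Psi(r_{i+1})\le\ell/\Lambda_{i+1}$.

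Write $\Lambda=\Lambda_i$, $r'=r_{i+1}$ and $[\cdot]=[\cdot]_{r'}$. There is $r\in[r_i,r')$ such that, with $H:=\ell^2/r^2$,
$$\log|\mathcal M_r|\ge H/\Lambda^2,\qquad\mathbb E[g]\le4L\ell\Lambda^{-\omega},\qquad r'\le rm^{1/4},\qquad\Lambda^\omega\le m^{1/8}.\tag{8}$$
Since $r_0\le r<1$, we also have $m^{10}\le H\le16Q$. Thus scale $r$ carries nearly all the width, and scales above $r'$ carry much less.

**Convention.** We write $u\lessapprox v$ if $u\le\Lambda^Cv$ for an *absolute* constant $C$. In particular, $C$ does not depend on $\omega$. Since $\Lambda\ge\Lambda_0\ge d^{c_0}$ for some $c_0=c_0(\gamma,\alpha)>0$, this notation absorbs powers of $L$.

Thinness will be used in the following form. For each orthogonal projection $P$ of rank at most $q$, there is a set $\mathcal V_P$ of at most $\exp(CH/m^2)$ vectors of length at most one such that
$$|Pz|^2\le r^2/m^2+\max_{v\in\mathcal V_P}\langle z,v\rangle^2\qquad\text{for all }z\in2K.\tag{9}$$
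Indeed, (7) and (F2) give an $(r/m)$-net of $2PK$ of this size. Normalize its nonzero points and apply Pythagoras' theorem.

### 3.2 A Well-Spread Set of Points

**Lemma 7.** *There is a finite set $S\subseteq2K$ with centroid $0$ that is a translate of a subset of $\mathcal M_r$ and satisfies the following, where $\pi$ is uniform on $S$.*

1. *For $x,x'\in S$, we have $|x|,|x-x'|\le2\Lambda^2r$ and $[x-x']\le r^2/40$.*
2. *$H/(4\Lambda^2)\le\log|S|\le CH$.*
3. *For every distribution $p$ on $S$ and every orthogonal projection $P$ of rank at most $q$,*
$$\mathbb E_p|Px|^2\lessapprox r^2\big(m^{-2}+\mathrm{KL}(p\|\pi)/H\big).$$

*Proof.* By (F2), $\log|\mathcal M_r|\le CH$, and $K$ is covered by $\exp(CH/\Lambda^4)$ balls of radius $\Lambda^2r$. By (F3) and (8), each ball is covered by $\exp(CL^2\Lambda^{4-2\omega}H)$ cells of $[\cdot]$-diameter $r^2/40$. So one cell of one ball contains a set $S_1\subseteq\mathcal M_r$ with $\log|S_1|\ge H/(2\Lambda^2)$.

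Put $\lambda=H/(4\Lambda^6r^2)$. Choose a nonempty $S_2\subseteq S_1$ maximizing $\log|S_2|-\lambda\operatorname{rad}(S_2)^2$, where $\operatorname{rad}$ is the radius of the smallest enclosing ball. Comparison with $S_1$ gives $\log|S_2|\ge H/(4\Lambda^2)$. Let $S$ be $S_2$ minus its centroid. Items 1 and 2 follow.

Let $z$ be the center of the smallest ball enclosing $S_2$. For a unit vector $u$ and $t\ge0$, the points of $S_2$ with $\langle x-z,u\rangle\ge t$ lie within distance $(\operatorname{rad}(S_2)^2-t^2)^{1/2}$ of $z+tu$. By maximality, they form a fraction at most $e^{-\lambda t^2}$ of $S_2$. Centering changes a subgaussian constant by at most an absolute factor, so
$$\mathbb E_\pi\exp(c\lambda\langle x,u\rangle^2)\le2\qquad\text{for }|u|\le1.$$
Now (F5) gives $c\lambda\,\mathbb E_p\max_{v\in\mathcal V_P}\langle x,v\rangle^2\le\mathrm{KL}(p\|\pi)+\log(2|\mathcal V_P|)$. Together with (9), this proves item 3. ∎

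### 3.3 From the Algorithm to Discrete Cubes

We next use the correctness of the algorithm on shifted Gaussian reward vectors.

**Lemma 8.** *There is a set $\mathcal D$ in the unit ball with $\log|\mathcal D|\le CH/m$ such that all distinct $x,x'\in S$ satisfy $\max_{v\in\mathcal D}|\langle x-x',v\rangle|\ge r/(40\sqrt m)$.*

*Proof.* Let $z=\pm(x-x')$, with the sign chosen so that $\operatorname{opt}(z)=\|z\|$. Since $z/2\in K$, we have $\|z\|\ge|z|^2/2\ge r^2/2$. Thus $\theta_0:=20\ell r^{-2}z$ has $\operatorname{opt}(\theta_0)\ge10\ell$. Put $R=H/m$ and $V_t=\theta_0^\top\Gamma_t\theta_0$, and consider the event
$$\mathcal E_z=\{V_T>R\}\cup\{\langle\hat x,\theta_0\rangle\ge\ell\}.$$

Let $\mathbb P_1$ be the law in which $\vartheta=\theta_0+g$. With probability at least $1/2$, the algorithm succeeds and $\|g\|\le4\ell$. In that case $\langle\hat x,\theta_0\rangle\ge\operatorname{opt}(\theta_0)-2\|g\|-\ell/4\ge\ell$. So $\mathbb P_1(\mathcal E_z)\ge1/2$.

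On $\mathcal F_t$, the density of $\mathbb P_1$ with respect to $\mathbb P_0$ is
$$Z_t(\theta_0)=\mathbb E_0\big[e^{\langle\theta_0,\vartheta\rangle-|\theta_0|^2/2}\,\big|\,\mathcal F_t\big]=e^{\langle\theta_0,\mu_t\rangle-V_t/2}.$$
In particular, $Z_t(\theta_0)^2=e^{V_t}Z_t(2\theta_0)$. Since $V_t$ is predictable and nondecreasing, $t^*=\max\{t\le T:V_t\le R\}$ is a stopping time, and $\mathcal E_z\in\mathcal F_{t^*}$. Cauchy–Schwarz and optional stopping give
$$\tfrac14\le\mathbb P_1(\mathcal E_z)^2\le\mathbb P_0(\mathcal E_z)\,\mathbb E_0Z_{t^*}(\theta_0)^2\le e^R\,\mathbb P_0(\mathcal E_z).$$

The law $\mathbb P_0$ does not depend on $z$. By a union bound, there is a list of at most $Ce^R\log|S|\le e^{2R}$ runs in which every event $\mathcal E_z$ occurs at least once.

For each run, take the projection $P$ given by (6) for $\Gamma_T$, and a point $\hat x_c\in\mathcal M_{r'}$ nearest to $\hat x$. Add $\mathcal V_P$ and $(\hat x-\hat x_c)/r'$ to $\mathcal D$. Then $\log|\mathcal D|\le CH/m$.

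If $V_T>R$ in some run, then $z^\top\Gamma_Tz>r^2/(400m)$. By (6), (7) and (9),
$$\max_{v\in\mathcal V_P}\langle z,v\rangle^2\ge\frac{r^2}{400m}-\frac{|z|^2}{m^{10}}-\frac{r^2}{m^2}\ge\frac{r^2}{1600m}.$$
Otherwise some run has $\langle\hat x,z\rangle\ge r^2/20$. Since $[z]\le r^2/40$, we get $\langle\hat x-\hat x_c,z\rangle/r'\ge r/(40m^{1/4})$. ∎

A **cube** in $S$ is a family $(x_\sigma)_{\sigma\in\{\pm1\}^m}$ of points of $S$, with repetitions allowed. Its **linear part** is $A=\mathbb E[x_\sigma\sigma^\top]$, for uniform $\sigma$. Bessel's inequality gives $\|A\|_{\rm F}\lessapprox r$.

**Lemma 9.** *Every $S'\subseteq S$ with $|S'|\ge|S|^{1/2}$ contains a cube with $\|A\|_{\rm nuc}\gtrapprox r\sqrt m$.*

*Proof.* Apply the shattering lemma (Lemma 11 in Appendix A) to $S'$ and $\mathcal D$. It gives $h\gtrapprox m$ vectors $v_i$ shattered with margin $\xi\gtrapprox r/\sqrt m$. After discarding some vectors, we may assume $h\le m$. Any two of the $2^h$ shattering points differ by at least $\xi$ on some $v_i$.

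Let $V$ have columns $v_i$. Let $E$ be the span of its left singular vectors with singular value above $\Lambda$, so $\dim E\le h/\Lambda^2$. The set $P_ES$ splits into at most $\exp(CLh/\Lambda^2)\le2^{h/2}$ cells of diameter $\xi/2$. So at least $2^{h/2}$ shattering points project into one cell. Any two of them differ by at least $\xi/2$ on some $v_i-P_Ev_i$.

Apply Lemma 11 again to these points and vectors. We obtain $h'\gtrapprox m$ vectors shattered with margin $\xi'\gtrapprox r/\sqrt m$. They form a matrix $V'$ with $\|V'\|_{\rm op}\le\Lambda$. The linear part $A$ of the new shattering family satisfies
$$\Lambda\|A\|_{\rm nuc}\ge\operatorname{tr}(V'^\top A)\ge h'\xi'/2\gtrapprox r\sqrt m.$$
Adding $m-h'$ dummy coordinates makes this family a cube. ∎

### 3.4 Sums That Stay Short

To place many cubes in separate balls, we need a sum of $k$ points to have norm about $r^2$, like a single point. We achieve this up to a small Euclidean error. Put $\|\theta\|_*=\|\theta\|+\Lambda^\omega[\theta]$. By (8) and (F1), $\mathbb E\|g\|_*^2\lessapprox\ell^2$.

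**Lemma 10.** *Let $1\le k\le m$ and $1/m\le\zeta\le1$, and define the norm*
$$\Phi(z)=\min_{z=z'+z''}\Big(\frac{\zeta^2\|z'\|_*}{r^2}+\frac{|z''|}{\zeta r\sqrt k}\Big).$$
*There is a distribution $p$ on $S$ with $\mathrm{KL}(p\|\pi)\le6\zeta^2H$ and $\mathbb E\,\Phi(\sum_{j\le k}s_jx_j)^2\lessapprox1$. Here the $x_j\sim p$ and the uniform signs $s_j$ are independent. The hidden exponent does not depend on $k$ or $\zeta$.*

*Proof.* Let $\varphi(y)=\log\mathbb E_\pi e^{\langle x,y\rangle}$, which is nonnegative because $S$ has centroid $0$. The tilt $p_y(x)=\pi(x)e^{\langle x,y\rangle-\varphi(y)}$ has mean $\bar x=\nabla\varphi(y)$ and covariance $\Sigma=\nabla^2\varphi(y)$.

Put $\beta=\zeta^2\ell/r^2$ and $\nu=kH/r^2$. Define $y=y(g)$ by
$$y+\nu\nabla\varphi(y)=\beta g.$$
The left side is the gradient of a smooth, strongly convex function. So $y(g)$ is well defined and smooth, with Jacobian $\beta W$, where $W=(I+\nu\Sigma)^{-1}$.

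We have $\mathrm{KL}(p_y\|\pi)\le\langle\bar x,y\rangle=\beta\langle\bar x,g\rangle-\nu|\bar x|^2$. Since $\bar x\in2K$ and $\beta\ell=\zeta^2H$, it follows that
$$\mathbb E\,\mathrm{KL}(p_y\|\pi)\le2\zeta^2H,\qquad\mathbb E|\bar x|^2\le2\zeta^2r^2/k.\tag{10}$$

Given $g$, draw $x_1,\dots,x_k$ independently from $p_{y(g)}$. Fix $J\subseteq\{1,\dots,k\}$, and write $x_J=(x_j)_{j\in J}$ and $X=\sum_{j\in J}(x_j-\bar x)$. The gradient in $g$ of $\log\prod_{j\in J}p_{y(g)}(x_j)$ is $\beta WX$, which is bounded. Gaussian integration by parts therefore gives $\mathbb E[g\mid x_J]=\beta\,\mathbb E[WX\mid x_J]$. Equivalently,
$$\sum_{j\in J}x_j=\underbrace{\beta^{-1}\mathbb E[g\mid x_J]}_{z'}+\underbrace{\mathbb E\big[(I-W)X+|J|\bar x\,\big|\,x_J\big]}_{z''}.$$

**Bounding $z'$:** Jensen's inequality gives $\mathbb E\|z'\|_*^2\lessapprox\ell^2/\beta^2=r^4/\zeta^4$.

**Bounding $z''$:** Since $X$ has mean zero given $g$,
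$$\mathbb E|z''|^2\le k\,\mathbb E\operatorname{tr}\big((I-W)^2\Sigma\big)+k^2\,\mathbb E|\bar x|^2.$$
Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\operatorname{tr}\Sigma/q$, so $P$ has rank at most $q$. The matrix $I-W$ commutes with $\Sigma$ and is bounded by both $I$ and $\nu\Sigma$. Hence
$$\operatorname{tr}\big((I-W)^2\Sigma\big)\le\mathbb E_{p_y}|Px|^2+\nu(\operatorname{tr}\Sigma)^2/q.$$
By Lemma 7 and (10), the first term has expectation $\lessapprox\zeta^2r^2$. The second is $\lessapprox kHr^2/q\le16r^2m^{-9}$. With (10), this gives $\mathbb E|z''|^2\lessapprox\zeta^2kr^2$.

Thus $\mathbb E\,\Phi(\sum_{j\in J}x_j)^2\lessapprox1$ for every $J$. A signed sum is the difference of two such sums, so it obeys the same bound. By Markov's inequality, some value of $g$ makes both the conditional second moment and the divergence at most three times their bounds. Take $p=p_{y(g)}$ for that value. ∎

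### 3.5 Assembling the Balls

Let $k'=\lceil\Lambda^{\omega/2}\rceil$ and $k=2k'$. Apply Lemma 10 with $\zeta=\Lambda^{-C_1}$, where $C_1\ge2$ is an absolute constant fixed below. These choices are admissible by (8) once $\omega\ge C_1$.

**Replacing points by cubes.** If $p(S')\ge1/2$, then (F5) gives
$$\log(1/\pi(S'))\le12\zeta^2H+2\le\tfrac12\log|S|.$$
So $S'$ contains a cube as in Lemma 9.

Start from $p$. While at least half the mass remains, find such a cube in the remaining support and subtract the largest possible multiple of the law of $x_\sigma$. Each step removes a support point, so the process ends. It shows that $p=\frac12p_1+\frac12p_2$, where $p_1$ is a mixture of these cube laws and $p_2$ is a distribution.

Take independent $x_j^{(1)}\sim p_1$, $x_j^{(2)}\sim p_2$, signs $s_j,s_j'$ and fair bits $\delta_j$. Then $\delta_js_jx_j^{(1)}+(1-\delta_j)s_j'x_j^{(2)}$ has the law of $s_jx_j$. Its conditional mean given $(s_j,x_j^{(1)})$ is $s_jx_j^{(1)}/2$. By Jensen's inequality, the moment bound of Lemma 10 holds for $p_1$, up to a factor of $4$.

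We may therefore fix $k$ cubes $(x^j_\sigma)$ as in Lemma 9 and signs $s_j$ such that
$$f(\sigma^1,\dots,\sigma^k):=\sum_js_jx^j_{\sigma^j}\qquad\text{satisfies}\qquad\mathbb E\,\Phi(f)^2\lessapprox1.$$

**Passing to linear parts.** Split $f=f'+f''$ pointwise as in the definition of $\Phi$. Put $A_j=\mathbb E[f\,(\sigma^j)^\top]$, and define $A_j',A_j''$ likewise. Then $A_j=A_j'+A_j''$ is $s_j$ times the linear part of the $j$-th cube. Let $\|\cdot\|_K$ be the norm with unit ball $K$. By (F4), Bessel's inequality and $S\subseteq2K$,
$$\mathbb E\Big\|\sum_jA_j'g_j\Big\|_*\lessapprox\frac{r^2}{\zeta^2},\qquad\sum_j\|A_j''\|_{\rm F}^2\lessapprox\zeta^2kr^2,\qquad\mathbb E\|A_jg\|_K^2\lessapprox1.\tag{11}$$
Keep the $k'$ indices with the smallest $\|A_j''\|_{\rm F}$. They satisfy $\|A_j''\|_{\rm F}\lessapprox\zeta r$, and hence $\|A_j'\|_{\rm F}\lessapprox r$.

Let $\Pi_j$ be the orthogonal projection of $\mathbb R^m$ that removes the right singular vectors of $A_j'$ with singular value above $m^{-3/8}\|A_j'\|_{\rm F}$. It removes at most $m^{3/4}$ dimensions, so $\|A_j(I-\Pi_j)\|_{\rm nuc}\lessapprox rm^{3/8}$. Since $m^{1/8}\ge\Lambda^\omega$, this is at most $\frac12\|A_j\|_{\rm nuc}$ for large $\omega$. Thus
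$$\|A_j\Pi_j\|_{\rm F}\ge\|A_j\Pi_j\|_{\rm nuc}/\sqrt m\gtrapprox r.$$

No exponent hidden so far depends on $C_1$. We now fix $C_1$ so large that $\|A_j''\|_{\rm F}\le\frac12\|A_j\Pi_j\|_{\rm F}$ for the kept indices. From here on, $1/\zeta\lessapprox1$.

**Checking Lemma 1.** Put $B_j=A_j'\Pi_j$ for the kept indices. First,
$$r^2\lessapprox\tfrac12\|A_j\Pi_j\|_{\rm F}^2\le\mathbb E\langle A_j\Pi_jg,B_jg\rangle\le\big(\mathbb E\|A_jg\|_K^2\big)^{1/2}\big(\mathbb E\|B_jg\|^2\big)^{1/2}.$$
By (11) and (F1), this gives $\mathbb E\|B_jg\|\gtrapprox r^2$.

Second, (11) and (F1) give $\mathbb E\|\sum_jB_jg_j\|_*\lessapprox r^2$.

Third, the last bound and (F1) imply $\|B_ju\|_*\lessapprox r^2$ for unit $u$. Therefore
$$\|B_ju\|\le[B_ju]+r'|B_ju|\lessapprox r^2\Lambda^{-\omega}+r^2m^{-1/8}\lessapprox r^2\Lambda^{-\omega}.$$

So Lemma 1 applies with $a\gtrapprox r^2$, $D\lessapprox1$ and $\rho\lessapprox r^2\Lambda^{-\omega}$. Its size condition holds for large $\omega$, because $(k')^{3/2}\rho/a\lessapprox\Lambda^{-\omega/4}$.

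**Final guarantee.** The set $\mathcal X$ projects onto $\mathcal U_{k',k'}$ with distortion $\Lambda^{C_2}$, for an absolute constant $C_2$. If $\omega\ge2C_2/\alpha$, this is at most $(k')^\alpha$. Since $k'\ge\Lambda\ge d^{c_0}$, Theorem 4 follows. ∎

## 4 Conclusion and Future Works

Every polynomial gain from adaptivity comes with a linear image close to a large union of orthogonal balls.

This condition is necessary but not sufficient. The product of $\mathcal U_{k,k}$ with a ball of dimension $k^2$ projects onto $\mathcal U_{k,k}$ exactly. Yet it has only constant gain, by the lower bound for the ball in Maiti et al. (2026).

Our exponent $c_0(\gamma,\alpha)$ is very small, and we do not obtain constant distortion and polynomially many balls at the same time. Does gain $G$ always force a projection onto $\mathcal U_{k,k}$ with constant distortion and $k=G^{\Omega(1)}$?

## Appendix A. Technical Lemmas

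For (F1)–(F4), see Artstein-Avidan et al. (2015). Below, $\mathsf n$ is any seminorm.

**(F1) Gaussian facts.** An $s$-Lipschitz function of $g$ has variance at most $s^2$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2s^2)}$. Both $(\mathbb E\,\mathsf n(g)^2)^{1/2}$ and $\max_{|u|=1}\mathsf n(u)$ are at most $C\,\mathbb E\,\mathsf n(g)$. For a centered Gaussian vector, the first two moments of $\mathsf n$ are nondecreasing in the covariance.

**(F2) Sudakov's inequality.** An $s$-separated subset of a bounded set $Y$ has at most $\exp\big(C(\mathbb E\sup_{y\in Y}\langle y,g\rangle/s)^2\big)$ points.

**(F3) Dual Sudakov inequality.** A Euclidean ball of radius $\varrho$ is covered by $\exp\big(C(\varrho\,\mathbb E\,\mathsf n(g)/s)^2\big)$ sets of $\mathsf n$-diameter $s$.

**(F4) Pisier's inequality.** Let $f$ map $\{\pm1\}^N$ to a normed space of dimension at most $d$, with norm $\mathsf n$, and let $A=\mathbb E[f(\sigma)\sigma^\top]$. Then $\mathbb E\,\mathsf n(A\sigma)^2\le CL^2\,\mathbb E\,\mathsf n(f(\sigma))^2$. By the contraction principle, $\mathbb E\,\mathsf n(Ag)^2\le C\log(2N)\,\mathbb E\,\mathsf n(A\sigma)^2$. We use this with $N\le m^2\le d$.

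**(F5) Donsker–Varadhan inequality.** For distributions $p,\pi$ on a finite set, $\mathbb E_pf\le\mathrm{KL}(p\|\pi)+\log\mathbb E_\pi e^f$. In particular, $p(S')\log(1/\pi(S'))\le\mathrm{KL}(p\|\pi)+\log2$.

A set $Y$ **shatters $v_1,\dots,v_h$ with margin $\xi$** if there are thresholds $a_i$ and points $x_\sigma\in Y$, for $\sigma\in\{\pm1\}^h$, with the following property: $\langle x_\sigma,v_i\rangle<a_i$ when $\sigma_i=-1$, and $\langle x_\sigma,v_i\rangle\ge a_i+\xi$ when $\sigma_i=1$.

The next lemma and its argument are due to Rudelson and Vershynin (2006). We prove the form that we use.

**Lemma 11.** *Let $Y$ and $\mathcal D$ be finite sets of vectors of length at most $\varrho$ and $1$, respectively. Suppose $\max_{v\in\mathcal D}|\langle x-x',v\rangle|\ge t$ for all distinct $x,x'\in Y$. Put $J=1+\lceil\log_2\log_2(8|\mathcal D|)\rceil$ and $\xi=t/(2J)$. Then $Y$ shatters $h$ vectors of $\mathcal D$ with margin $\xi$, where*
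$$h\ge\frac{\log|Y|}{2\log(1+2\varrho|\mathcal D|/\xi)}.$$

*Proof.* A pattern is a subset of $\mathcal D$, possibly empty, with thresholds in $\xi\mathbb Z$. We show by induction that $Y$ shatters at least $\sqrt{|Y|}$ patterns. This suffices: each vector has at most $2\varrho/\xi$ usable thresholds, so at most $(1+2\varrho|\mathcal D|/\xi)^h$ shattered patterns have size at most $h$.

The claim holds for singletons. For $|Y|\ge2$, two independent uniform points of $Y$ differ with probability at least $1/2$. So some $v\in\mathcal D$ separates them by $t$ with probability at least $1/(2|\mathcal D|)$.

Let $M$ be an integer median of $X=\lfloor\langle x,v\rangle/\xi\rfloor$. One of the events $X\ge M+J$ and $X\le M-J$ has probability at least $1/(8|\mathcal D|)$. The cases are symmetric, so take the first.

Put $p_j=\mathbb P(X\ge M+j)$. Since $p_1\le1/2$ and $p_J\ge2^{-2^{J-1}}$, some $1\le j<J$ has $p_{j+1}\ge p_j^2$. The sets $Y_-=\{X<M+j\}$ and $Y_+=\{X\ge M+j+1\}$ are nonempty, and
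$$\sqrt{|Y_-|}+\sqrt{|Y_+|}\ge\big(\sqrt{1-p_j}+p_j\big)\sqrt{|Y|}\ge\sqrt{|Y|}.$$

A pattern shattered by both sets cannot contain $v$. Adding $v$ with threshold $(M+j)\xi$ turns it into a pattern shattered by $Y$ and by neither set. So $Y$ shatters at least the sum of the numbers shattered by $Y_-$ and $Y_+$, which completes the induction. ∎

## Appendix B. Proofs of the Corollaries

**Proof of Corollary 5.** Put $\eta'=\eta/6$, and apply Theorem 4 with
$$\alpha=\min\Big\{\frac14,\ \frac{\log(1+\eta')}{2\log k_0}\Big\}.$$
For a nonempty set $J$ of blocks, let $B_J$ be the restriction of $U$ to those blocks, and let $f(J)=\mathbb E\|B_Jg\|$. By (1), $\sqrt k/2\le f(J)\le2k^{1/2+\alpha}$ and $\|B_Ju\|\le k^\alpha|u|$.

Let $t=\lfloor\log_{k_0}k\rfloor$. Arrange $k_0^t$ blocks as the leaves of a complete $k_0$-ary tree, and identify each node with its set of leaves. For large $k$, we have $(1+\eta')^t>4k^\alpha$. So some internal node $J$ has $f(J')\ge f(J)/(1+\eta')$ for all its children $J'$.

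Apply Lemma 1 to these $k_0$ children, with $m=\lceil k^{1/4}\rceil$. The size condition holds for large $k$, and the distortion is $(1+\eta')^2/(1-\eta')\le1+\eta$. ∎

**Proof of Corollary 6.** Put $\nu=\log N$. Any gain is at most $C\nu$, by Theorem 2 and Proposition 4 of Maiti et al. (2026). So we may assume $\nu\ge cd^\gamma$. The following two events then have probability tending to one.

(a) *For all $\theta$, $\operatorname{opt}(\theta)\ge\frac12\sqrt\nu\,|\theta|$.* Each corresponding half-space has Gaussian measure at least $N^{-1/2}$. By the net theorem of Haussler and Welzl (1987), the sample misses some such half-space with probability at most $2(2N)^{d+1}2^{-\sqrt N/2}$.

(b) *For every subspace $E$, fewer than $d$ arms have $|P_Ex|>2\sqrt{\dim E}+2\sqrt\nu$.* If $Y$ is the matrix of $d$ given arms, then $\max_{\dim E=k}\|P_EY\|_{\rm F}$ is $1$-Lipschitz in $Y$ and has mean at most $2\sqrt{kd}$. Apply (F1) with deviation $2\sqrt{d\nu}$, and take a union bound over the at most $dN^d$ choices of $k$ and arms.

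Suppose both events hold and $\mathcal X$ admits gain $d^\gamma$. Theorem 4 gives $U=(U_1,\dots,U_k)$ satisfying (1), with $D=k^{\gamma/4}$ and $d^{c_0}\le k\le d$.

Apply (a) to the top right singular vectors of the $U_j$, combined with random signs. This gives $\sum_j\|U_j\|_{\rm op}^2\le4D^2/\nu$. So some $j$ has $\|U_j\|_{\rm op}\le2D/\sqrt{k\nu}$. By (b), all but at most $d$ arms satisfy
$$|U_j^\top x|\le4D\big(\nu^{-1/2}+k^{-1/2}\big)<1.$$
Since $\operatorname{opt}(U_ju)\ge|u|$, the optimum for $u\ne0$ is always attained by one of the remaining arms. Each of them has $|U_j^\top x|\le D$ by (1). Taking $u$ Gaussian yields $\sqrt k/2\le D\sqrt{2\log d}$, which is false for large $d$. ∎
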